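# Sharp Frequency Cutoffs for Quasi-Bayes in Multi-Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Bayes estimators of latent factor distributions depend on a frequency cutoff. We find how large this cutoff can be for the cube criterion of Kankanala (2023) with a Dirichlet process Gaussian mixture prior. Suppose the factors have all moments and zero-free characteristic functions which, with eight derivatives, decay at least quadratically. With $n$ observations on $L$ measurements, the threshold is $n^{2/L}$ for $2\le L\le 8$ and $n^{2/(L-1)}$ for $L\ge 9$. Diverging cutoffs of smaller order give consistency. Cutoffs of larger order give inconsistency at every non-Gaussian factor. For $L\ge3$ and cutoffs of larger order than $n^{2/(L-1)}$, the posterior converges to a normal law. In a repeated measurements model with Laplace factors, no cutoff gives a Wasserstein rate better than $n^{-O(1/L)}$, either for this criterion or for the one-dimensional criterion that replaces it in Kankanala (2026). In the same model, a trimmed criterion attains a polynomial rate whose exponent does not depend on $L$.

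## 1 Introduction

Linear factor models separate observed outcomes, such as earnings or test scores, into independent unobserved components. A main reason to estimate these components nonparametrically is that normal specifications fit poorly (Bonhomme and Robin, 2010). The usual estimators work with characteristic functions up to a frequency cutoff $T_n$, and their accuracy depends heavily on that choice.

Kankanala (2023) proposes to combine a characteristic function criterion $\mathcal Q_n$ with a nonparametric prior $\nu$ on the latent distribution:
$$
d\nu(F\mid\mathcal D_n)\propto e^{-\mathcal Q_n(F)/2}\,d\nu(F). \tag{1}
$$
Part of the appeal is that the prior should guard against a badly chosen cutoff (Remark 3 of that paper). In the multi-factor model, $\mathcal Q_n$ integrates over the cube $[-T_n,T_n]^L$, where $L$ is the number of measurements. Contraction is proved there for $T_n\lesssim\sqrt{\log n}$ (Theorem 7), and the choice of cutoff with many measurements is left open.

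This paper determines how far that guarantee extends. Under moment and smoothness conditions on the factors, the boundary is
$$
T_n^*=\begin{cases} n^{2/L}, & 2\le L\le 8,\\ n^{2/(L-1)}, & L\ge 9.\end{cases} \tag{2}
$$
If the characteristic function of the data has no zeros, the posterior is consistent whenever $T_n\to\infty$ and $T_n/T_n^*\to0$. If $T_n/T_n^*\to\infty$, the posterior and its mean are inconsistent at every non-Gaussian factor.

The failure takes an unexpected form. Frequencies that contain only sampling noise act as a penalty on departures from normality. For $L\ge3$ and $T_n/n^{2/(L-1)}\to\infty$, the posterior concentrates at the normal law with the correct variance. An excessive cutoff therefore produces a smooth and tightly estimated Gaussian factor, whatever the true shape.

We then ask what the best cutoff can achieve. Here we also treat the December 2026 revision of that paper (Kankanala, 2026), which clears denominators and replaces the cube by a line. With $L$ repeated measurements and Laplace factors, we prove Wasserstein lower bounds of $n^{-6/(L-1)}$ for the cube and $n^{-3/(4L+4)}$ for the line, up to logarithms and for every cutoff sequence. For large $L$, both procedures do polynomially worse than the cube posterior based on just two of the measurements. Trimming the frequencies at which the empirical characteristic function is small restores an exponent that is free of $L$.

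Section 2 describes the model and the procedures. Section 3 gives the assumptions and reduces the criterion to one dimension. Section 4 contains the main results and Section 5 discusses their scope. All proofs are in the Appendix.

### 1.1 Related Literature

Quasi-Bayes theory for parametric moment models is due to Chernozhukov and Hong (2003). The identifying restriction used here is from Bonhomme and Robin (2010). The closest result to ours is Theorem 7 of Kankanala (2023). It permits discrete factors, which we exclude, but it covers only logarithmic cutoffs and gives no lower bound.

The mechanism behind our negative result is an infinite-dimensional form of many-moment bias (Bekker, 1994; Han and Phillips, 2006; Newey and Windmeijer, 2009). The idea that the variance of many uninformative moments shifts a GMM objective belongs to that literature. We identify the normal law as the target of the shift and find the order at which it overcomes a nonparametric prior.

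Our lower bounds on prior mass use moment matching, as in Ghosal and van der Vaart (2001). Excluding sets of very small prior mass is a standard route to posterior lower bounds (Castillo, 2008). Truncation of a small empirical characteristic function appears in Neumann (1997).

### 1.2 Notation

For a distribution $F$ on $\mathbb R$, let $\varphi_F$ be its characteristic function and $\bar F$ its translate with mean zero. Put
$$\psi_F=(\log\varphi_F)''=\varphi_F''/\varphi_F-(\varphi_F'/\varphi_F)^2 .$$
This function is additive under convolution $\star$ and unaffected by translation. It equals $-v$ for $N(0,v)$. We write $\mathbf W_1$ for the Wasserstein distance and $\mathbb B(T)=[-T,T]^L$. Positive constants $c,C$ may change between occurrences and may depend on the model and the prior. The cutoff $T=T_n\ge1$ is deterministic, and $L$ is fixed as $n\to\infty$.

## 2 Models and Procedures

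### 2.1 Framework

The data $\mathcal D_n=\{Y_1,\dots,Y_n\}$ are independent copies of
$$Y=\sum_{j=1}^K A_jX_j\in\mathbb R^L .$$
The loadings $A_j$ are known, and the factors $X_j$ are independent with mean zero. We fix one factor $X_k$ and write $a=A_k$. Its distribution, density, characteristic function and variance are $F_X$, $f$, $g$ and $v$.

**Example 1** (Repeated Measurements). The coordinates of $Y$ are $X+\varepsilon_1,\dots,X+\varepsilon_L$. Here $K=L+1$, and the loading of $X$ is $a=(1,\dots,1)^\top$.

**Example 2** (Earnings Dynamics). Wage growth is the sum of a permanent shock and the first difference of a transitory shock. The application in Kankanala (2023) has $L=9$ and $K=17$, so that $T_n^*=n^{1/4}$.

Let $\mathbf Q$ be the matrix whose $j$th column lists the upper triangular entries of $A_jA_j^\top$. Applying the $k$th row of $(\mathbf Q^\top\mathbf Q)^{-1}\mathbf Q^\top$ to the upper triangular entries of $yy^\top$ defines a quadratic form $q(y)$ with $q(A_j)=1\{j=k\}$. Set
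$$
\hat\varphi(t)=\frac1n\sum_i e^{\mathbf i t^\top Y_i},\qquad \hat M(t)=-\frac1{2n^2}\sum_{i,j}q(Y_i-Y_j)\,e^{\mathbf i t^\top (Y_i+Y_j)} .
$$
Equivalently, $\hat M$ is that row applied to $\hat\varphi^2\,\nabla\nabla^\top\log\hat\varphi$. By independence of the factors, its population counterpart is
$$
M(t)=(gg''-g'^2)(a^\top t)\prod_{j\ne k}\varphi_{X_j}^2(A_j^\top t). \tag{3}
$$
The sample restriction of Kankanala (2023) is
$$\mathcal G_n(F)(t)=\hat M(t)-\hat\varphi^2(t)\,\psi_F(a^\top t).$$
We study three criteria:
$$
\begin{aligned}
\mathcal Q_n(F)&=n\int_{\mathbb B(T)}|\mathcal G_n(F)(t)|^2\,dt,\\
\mathcal Q_n^{\rm line}(F)&=n\int_{-T}^{T}\big|\varphi_F^2(u)\,\mathcal G_n(F)(ua/\|a\|^2)\big|^2du,\\
\mathcal Q_n^{\rm trim}(F)&=n\int_{\mathbb B(T)}|\mathcal G_n(F)(t)|^2\,1\{|\hat\varphi(t)|\ge n^{-1/4}\}\,dt .
\end{aligned}
$$
The first is the cube criterion. The second comes from Example 3 of Kankanala (2026). The corresponding posteriors (1) are denoted by $\nu(\cdot\mid\mathcal D_n)$, $\nu^{\rm line}(\cdot\mid\mathcal D_n)$ and $\nu^{\rm trim}(\cdot\mid\mathcal D_n)$. None of the criteria depends on the location of $F$, so results are stated for $\bar F$.

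### 2.2 Priors

Under $\nu$, we have $F=P\star N(0,\sigma^2)$ with $P\sim\mathrm{DP}_\alpha$ and $\sigma^2\sim G$ independent. The Dirichlet process has base distribution $\alpha$ and concentration $\beta>0$. Its stick-breaking form is
$$P=\sum_j V_j\prod_{i<j}(1-V_i)\,\delta_{\mu_j},\qquad V_j\sim\mathrm{Beta}(1,\beta),\quad \mu_j\sim\alpha,$$
with all variables independent.

## 3 Theory

### 3.1 Assumptions

**Assumption 1** (Model). (i) The loadings span $\mathbb R^L$, $L\ge2$, and $\mathbf Q$ has full column rank. (ii) Each factor has moments of all orders, and $|\varphi_{X_j}^{(r)}(u)|\le C(1+|u|)^{-2}$ for $r=0,\dots,8$.

Part (i) holds in both examples. Part (ii) holds, after centering, for normal, Laplace and log-normal laws, for gamma laws with shape at least two, and for finite Gaussian mixtures. It implies that $f$ is continuous and $f(x)\le C(1+|x|)^{-8}$.

**Assumption 2** (Prior). (i) $\alpha$ is a finite Gaussian mixture. (ii) For each $s_0>0$ there is a $C$ such that $G(|\sigma^2-s|\le\delta)\ge\delta^Ce^{-C/s}$ for all $s\in(0,s_0]$ and $\delta\in(0,1/2)$.

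Part (ii) follows from Assumption 5(ii) of Kankanala (2023). It holds for inverse gamma and half-Cauchy priors on $\sigma$. By part (i), $\varphi_F$ is almost surely entire, so $\psi_F$ is defined off a discrete set. If $\psi_F$ is square integrable on $[-U,U]$, then $\varphi_F$ has no zero there, since $\log\varphi_F$ would remain bounded up to the first zero.

### 3.2 Contraction

The candidate $F$ enters the cube criterion only through the scalar $u=a^\top t$. Equip $H_u=\{t:a^\top t=u\}$ with surface measure divided by $\|a\|$, and define
$$
S_u=H_u\cap\mathbb B(T),\qquad \hat w(u)=n\int_{S_u}|\hat\varphi|^4,\qquad \|h\|_{\hat w}^2=\int|h|^2\hat w\,du .
$$
Put $c_a=\|a\|_\infty/2$ and $\bar T=(1+\|a\|_1)T$. The slice $S_u$ has measure at most $CT^{L-1}$ and is empty for $|u|>\bar T$.

Let $\Pi$ be the orthogonal projection in $L^2(\mathbb B(T))$ onto functions of the form $\hat\varphi^2(t)h(a^\top t)$. Define $J_n(F)=n\|\Pi\mathcal G_n(F)\|^2$, with $J_n=\infty$ when $\mathcal Q_n=\infty$. Then $J_n$ and $\mathcal Q_n$ differ by a term that is free of $F$, so they give the same posterior. Moreover,
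$$
|J_n(F)^{1/2}-J_n(\tilde F)^{1/2}|\le\|\psi_F-\psi_{\tilde F}\|_{\hat w}\le J_n(F)^{1/2}+J_n(\tilde F)^{1/2}. \tag{4}
$$
Define a population discrepancy and a variance estimator by
$$
\rho(F)=\int_{\mathbb R}|gg''-g'^2-g^2\psi_F|^2du,\qquad \hat v=\frac1{2n^2-n}\sum_{i,j}q(Y_i-Y_j)=v+O_{\mathbb P}(n^{-1/2}).
$$

**Proposition 1** (Signal and Noise). *Suppose Assumption 1 holds.*

*(a) $J_n(N(0,\hat v))=O_{\mathbb P}(n+T/\sqrt n)$.*

*(b) For deterministic $F_n$ with $B_n=\sup|\psi_{F_n}|<\infty$,*
$$
J_n(F_n)=O_{\mathbb P}\Big(n\rho(F_n)+\frac{T^{L-1}}n\int_{-\bar T}^{\bar T}|\psi_{F_n}+v|^2du+1+B_n^2+\frac{T^L}{n^2}+\frac T{\sqrt n}\Big).
$$

*(c) If $T^{L-1}/n\to\infty$, then with probability tending to one, $\hat w(u)\ge cT^{L-1}/n$ for all $|u|\le c_aT$.*

Parts (a) and (c) explain the pull toward normality. The weight grows with the volume of a slice, and the normal law pays almost nothing for this growth.

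Let $\delta_n=\{n(2T)^L\}^{-1/2}$ and
$$\mathcal N_n(F^\circ)=\Big\{F:\sup_{|u|\le\bar T}|\psi_F(u)-\psi_{F^\circ}(u)|\le\delta_n\Big\}.$$
The next statement adapts Theorem 1 of Kankanala (2023) to a center that need not be near the truth.

**Proposition 2** (Contraction at a Reference Law). *Let $F_n^\circ$ be possibly data dependent. Suppose $r_n\to\infty$ and*
$$J_n(F_n^\circ)-\log\nu(\mathcal N_n(F_n^\circ))=o_{\mathbb P}(r_n).$$
*Then the sets $\{J_n>r_n\}$ and $\{\|\psi_F-\psi_{F_n^\circ}\|_{\hat w}^2>r_n\}$ have posterior mass $o_{\mathbb P}(1)$. So does any set of prior mass at most $e^{-r_n}$.*

## 4 Main Results

### 4.1 Below the Threshold

We measure ill-posedness by
$$
\varpi(U)=\inf_{|u|\le c_aU}\int_{H_u\cap\mathbb B(U)}|\varphi_Y|^4 .
$$
For $U\ge1$, we have $c\inf_{\mathbb B(U)}|\varphi_Y|^4\le\varpi(U)\le C$.

**Theorem 1** (Wasserstein Contraction). *Suppose Assumptions 1 and 2 hold, $T_n\to\infty$ and $\lambda_n=T_n^*/T_n\to\infty$. If $U_n\to\infty$, $U_n\le T_n$ and $U_n/\varpi(U_n)\le\lambda_n^{1/1000}$, then for some constant $C$,*
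$$
\nu\big(\mathbf W_1(\bar F,F_X)>C/U_n\mid\mathcal D_n\big)\xrightarrow{\mathbb P}0 .
$$
*In particular, the posterior is consistent if $\varphi_Y$ has no zeros. If $\inf_{\mathbb B(U)}|\varphi_Y|\ge ce^{-CU^2}$ for all $U$, it contracts at the rate $\max\{T_n^{-1},(\log\lambda_n)^{-1/2}\}$.*

In the last case, the rate $(\log n)^{-1/2}$ of Kankanala (2023) holds throughout the range $\sqrt{\log n}\le T_n\le T_n^*n^{-\epsilon}$, for any $\epsilon>0$. The exponent $1/1000$ has not been optimized.

### 4.2 Above the Threshold

**Theorem 2** (Gaussian Limit). *Suppose Assumptions 1 and 2 hold, and let $\delta>0$.*

*(a) If $T_n/\max\{n^{2/L},n^{1/4}\}\to\infty$, then $\nu(|\sigma^2-v|>\delta\mid\mathcal D_n)\xrightarrow{\mathbb P}0$.*

*(b) If $L\ge3$ and $T_n/n^{2/(L-1)}\to\infty$, then $\nu(\mathbf W_1(\bar F,N(0,v))>\delta\mid\mathcal D_n)\xrightarrow{\mathbb P}0$.*

*(c) If $T_n/T_n^*\to\infty$ and $F_X$ is not normal, there is a $\delta_0>0$ such that*
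$$\nu\big(\mathbf W_1(\bar F,F_X)\le\delta_0\mid\mathcal D_n\big)\xrightarrow{\mathbb P}0 .$$
*With probability tending to one, the posterior mean of $\bar F$ is also at distance at least $\delta_0$ from $F_X$.*

**Remark 1** (On the Change at $L=9$). Abandoning the true distribution costs order $n$ in the criterion. The posterior can stay near it in two ways.

- It can accept a deviation of $\psi_F$ from $-v$ at all frequencies. This costs $T^L/n$.
- It can confine the deviation to low frequencies, which costs only $T^{L-1}/n$. The discrete measure $P$ must then imitate Gaussian decay up to frequency $T$. Lemmas 4 and 6 show that the prior charges order $T^4$ for this.

The total $\min\{T^L/n,\ T^{L-1}/n+T^4\}$ is $o(n)$ exactly when $T=o(T_n^*)$. The second route extends the range only if $L\ge9$.

**Remark 2** (Joint Estimation). The application in Kankanala (2023) estimates all factors together, with independent priors and the restriction
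$$\hat\varphi^2(t)\big[\hat{\mathcal V}(t)-\mathbf Q\,(\psi_{F_j}(A_j^\top t))_{j\le K}\big].$$
Here $\hat{\mathcal V}$ lists the upper triangular entries of $\nabla\nabla^\top\log\hat\varphi$. If each prior satisfies Assumption 2, then Theorems 1 and 2 hold for each marginal of this joint posterior. The proof is in the Appendix.

### 4.3 Lower Bounds for Every Cutoff

**Theorem 3** (Rate Lower Bounds). *Suppose Assumptions 1 and 2 hold and $|g(u)|\ge c(1+|u|)^{-\gamma}$ for some $\gamma$. Let $T_n\ge1$ be any deterministic sequence.*

*(a) For the cube criterion,*
$$\nu\Big(\mathbf W_1(\bar F,F_X)\le\{T_n^*(\log n)^4\}^{-\gamma-1}\,\Big|\,\mathcal D_n\Big)\xrightarrow{\mathbb P}0 .$$

*(b) Suppose also that $\log f$ is Lipschitz and $f(x)\le Ce^{-c|x|}$. Let $m$ be the number of $j$ with $A_j^\top a\ne0$. Then*
$$\nu^{\rm line}\Big(\mathbf W_1(\bar F,F_X)\le\{n^{1/(4m)}(\log n)^2\}^{-\gamma-1}\,\Big|\,\mathcal D_n\Big)\xrightarrow{\mathbb P}0 .$$

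The two bounds have different sources. The cube posterior cannot resolve frequencies far beyond its cutoff, and Theorem 2 limits that cutoff. Along the line, the signal is damped by each of the $m$ factors. Trimming avoids both effects in the example below.

**Theorem 4** (Trimming). *Suppose Assumptions 1 and 2 hold, $T_n\to\infty$ and $\log T_n=O(\log n)$. Then the conclusions of Theorem 1 hold for $\nu^{\rm trim}$ with $\lambda_n=n$.*

**Corollary 1** (Laplace Measurements). *In Example 1, let all factors be standard Laplace and let Assumption 2 hold.*

*(a) For every deterministic $T_n\ge1$, the cube posterior gives mass $o_{\mathbb P}(1)$ to $\{\mathbf W_1(\bar F,F_X)\le n^{-6/(L-1)}(\log n)^{-12}\}$. The same holds for the line posterior with radius $n^{-3/(4L+4)}(\log n)^{-6}$.*

*(b) There is an absolute constant $c_0>0$ such that, for every $L$, the trimmed posterior with $T_n=n$ contracts at the rate $n^{-c_0}$. So does the cube posterior that uses only two measurements and $T_n=\sqrt n$.*

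## 5 Conclusion

For smooth factors, the cube posterior tolerates polynomially large cutoffs. Its tolerance ends at $T_n^*$, beyond which sampling noise drives it toward a Gaussian component that absorbs all of the variance. With many repeated measurements, tuning cannot prevent slow rates for either the cube or the line.

We have not treated the critical case $T_n\asymp T_n^*$, and we do not claim that the exponents in Theorem 3 are sharp. The results are asymptotic, use fixed priors and concern the exact integrals. They do not establish a bias in any particular empirical estimate computed on a finite grid.

## Appendix: Proofs

We first collect some elementary facts.

**Moments.** Define
$$b(t)=\prod_j(1+|A_j^\top t|)^{-2},\qquad \mathcal R=\{t:b(t)>n^{-1/2}\}.$$
For each polynomial $p$ of degree at most eight, Assumption 1 gives
$$
|\mathbb E\,p(Y)e^{\mathbf it^\top Y}|\le Cb(t),\qquad \sup_u\int_{H_u}\prod_{j\ne k}(1+|A_j^\top t|)^{-2}\le C. \tag{5}
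$$
For the second bound, complete $a$ to a basis of loadings and use the corresponding $A_j^\top t$ as coordinates. Thus $b$ is integrable on $\mathbb R^L$, and its integrals over the $H_u$ are uniformly bounded.

Both $\hat M$ and $\hat\varphi^2$ are linear combinations of products of two sample means. Each mean has expectation $O(b(t))$ and centered fourth moment $O(n^{-2})$. Hence, pointwise in $t$,
$$
\mathbb E|\hat M-M|^2+\mathbb E|\hat\varphi^2-\varphi_Y^2|^2\le C\Big(\frac{b^2}n+\frac1{n^2}\Big),\qquad \mathbb E|\hat M|^2+\mathbb E|\hat\varphi|^4\le C\Big(b^4+\frac1{n^2}\Big). \tag{6}
$$
We also use the standard bound $\mathbb E\sup_{\mathbb B(T)}|\hat\varphi-\varphi_Y|\le C\sqrt{\log(2T)/n}$, valid when $\mathbb E\|Y\|^2<\infty$ (Kankanala, 2023, Lemma 1).

**Stability.** Write $[h]_S=\max_{r\le2}\sup_{|u|\le S}|h^{(r)}(u)|$. Suppose that at some point $|h|\ge m_0$ and $|h'|,|h''|\le B$, where $m_0\le1\le B$. If $\tilde h$ and its first two derivatives are within $\epsilon\le m_0/2$ of those of $h$ at that point, then
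$$
|(\log\tilde h)''-(\log h)''|\le CB^2m_0^{-3}\epsilon . \tag{7}
$$

**Dirichlet processes.** For a set $I$ with $0<\alpha(I)<1$, the variables $P(I)$, $P(\cdot\mid I)$ and $P(\cdot\mid I^c)$ are independent. Also, $P(\cdot\mid I)$ is a Dirichlet process with concentration $\beta\alpha(I)$ and base $\alpha(\cdot\mid I)$ (Ghosal and van der Vaart, 2017, Chapter 4). At concentration $\beta'$, the mass left after $N$ sticks is $e^{-\Gamma_N/\beta'}$ with $\Gamma_N\sim\mathrm{Gamma}(N,1)$. Therefore
$$
\Pr(\text{mass left after $N$ sticks}>e^{-x})\le(\beta'x)^N/N!. \tag{8}
$$

Call a quadruple of indices *matched* if $(i_3,i_4)$ equals $(i_1,i_2)$ or $(i_2,i_1)$. There are $2n^2-n$ matched quadruples.

**Lemma 1.** *Let $E\subset H_u\setminus\mathcal R$ have measure $V<\infty$. Let $p$ be a polynomial of degree at most four, and put*
$$
R=n^{-3}\sum_{\rm unmatched}p(Y_{i_1},\dots,Y_{i_4})\int_Ee^{\mathbf it^\top(Y_{i_1}+Y_{i_2}-Y_{i_3}-Y_{i_4})}dt .
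$$
*Then $\mathbb E|R|^2\le C(n^{-1}+Vn^{-2})$, with $C$ independent of $u$ and $E$.*

*Proof.* We may take $p$ to be a monomial. Expand $|R|^2$ over pairs of unmatched quadruples, and group the terms by their pattern of equal indices. Fix a pattern with $d$ distinct indices, of which $d_1$ occur exactly once. It contains at most $n^d$ terms, and $d\le4+d_1/2$.

For each distinct index $\iota$, let $\xi_\iota$ and $\zeta_\iota$ be its signed multiplicities in the two quadruples. Neither vector $\xi$ nor $\zeta$ is zero. By (5), the expectation of each term is at most
$$
Cn^{-6}\int_E\int_E\prod_\iota b(\xi_\iota t-\zeta_\iota s)\,dt\,ds
$$
in modulus. An index that occurs once contributes $b(t)$ or $b(s)$, which is at most $n^{-1/2}$.

Suppose $\xi$ and $\zeta$ are linearly independent. Choose two indices for which the $2\times2$ minor is nonzero, and take their arguments as new variables. This maps $H_u\times H_u$ onto a product of two parallel hyperplanes, with Jacobian at least one. The double integral is thus at most $Cn^{-(d_1-2)/2}$. The pattern contributes at most $Cn^{d-6-(d_1-2)/2}\le C/n$.

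Otherwise $\xi$ and $\zeta$ have the same support. Then no index occurs exactly once, so $d\le4$. Keeping one factor with $\xi_\iota\ne0$ bounds the double integral by $CV$. The pattern contributes at most $CV/n^2$. ∎

The next lemma is a form of Esseen's $L^1$ smoothing inequality; see Bobkov (2016).

**Lemma 2.** *Let $F$ and $F_0$ have mean zero and finite variance, and let their characteristic functions have no zeros on $[-U,U]$, where $U\ge1$. If $\|\psi_F-\psi_{F_0}\|_{L^2[-U,U]}\le U^{-3}$, then $\mathbf W_1(F,F_0)\le C/U$. The constant depends only on the variance of $F_0$.*

*Proof.* Let $\ell=\log(\varphi_F/\varphi_{F_0})$. Since $\ell(0)=\ell'(0)=0$, we have $|\ell'|\le U^{-5/2}$ and $|\ell|\le U^{-3/2}$ on $[-U,U]$. Hence $h=\varphi_F-\varphi_{F_0}=\varphi_{F_0}(e^\ell-1)$ satisfies $\|h'\|+\|h''\|\le C/U$ in $L^2[-U,U]$. Write $h(u)/u=\int_0^1h'(su)\,ds$. Minkowski's inequality gives the same bound for $h(u)/u$ and its derivative.

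Fix a random variable $Z$ whose characteristic function is smooth and supported in $[-1,1]$. Convolving with the law of $Z/U$ moves each distribution by at most $C/U$ in $\mathbf W_1$. Let $D$ be the difference of the two smoothed distribution functions. Its Fourier transform is $\hat D(u)=\mathbf i\,h(u)\varphi_Z(u/U)/u$. By Cauchy–Schwarz and Plancherel, the distance between the smoothed laws is
$$\|D\|_{L^1}\le C(\|\hat D\|_{L^2}+\|\hat D'\|_{L^2})\le C/U. \qquad ∎$$

**Lemma 3.** *Let $R,S\ge1$ and $\epsilon\in(0,1/2)$.*

*(a) For each distribution $P^\circ$ on $[-R,R]$, there is a $P^*$ with at most $C(RS+\log(1/\epsilon))$ atoms in $[-R,R]$ such that $[\varphi_{P^*}-\varphi_{P^\circ}]_S\le\epsilon$.*

*(b) Let $P^*$ have $N$ atoms, all in $[-R,R]$. Let $P$ be a Dirichlet process with concentration $\beta'\le\beta$, whose base has second moment at most $C_1$ and density at least $\underline\alpha$ on $[-R,R]$. Then, with $C$ depending only on $\beta$ and $C_1$,*
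$$\Pr([\varphi_P-\varphi_{P^*}]_S\le\epsilon)\ge\{\beta'\underline\alpha\,(\epsilon/(NRS))^C\}^N .$$
*Under $\mathrm{DP}_\alpha$, this probability is at least $\exp\{-CN(R^2+\log(NRS/\epsilon))\}$.*

*Proof.* (a) Gauss quadrature matches the moments up to order $2N-1$ with at most $N$ atoms. By Taylor's theorem, the error is at most $2R^2(RS)^{2N-2}/(2N-2)!$. This is below $\epsilon$ for $N$ of the stated order.

(b) Let $x_j$ be the atoms of $P^*$ and $V_j^*$ its stick fractions, so that $V_N^*=1$. Require $|V_j-V_j^*|\le\delta$ and $|\mu_j-x_j|\le\delta$ for $j\le N$. Require also that the normalized remainder of $P$ has second moment at most $2C_1$. These events are independent. Their probabilities are at least $\beta'(\delta/2)^{\beta+1}$, $\underline\alpha\delta$ and $1/2$, respectively.

On their intersection, each of the first $N$ weights is within $N\delta$ of its target, and the remainder has mass at most $\delta$. Thus $[\varphi_P-\varphi_{P^*}]_S\le CN^2R^2S\delta$. Choose $\delta$ to make this equal to $\epsilon$. For the last claim, use $\underline\alpha\ge e^{-CR^2}$. ∎

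**Lemma 4.** *For each $c_1>0$ there is a $c_2>0$ such that, for all large $S$,*
$$\mathrm{DP}_\alpha\Big(\sup_{S/2\le u\le S}|\varphi_P(u)|\le e^{-c_1S^2}\Big)\le e^{-c_2S^4}.$$

*Proof.* We use two classical results.

- *Turán's lemma* (Nazarov, 1993). If $p(u)=\sum_{j\le N}p_je^{\mathbf iux_j}$ with real $x_j$, then $|p(0)|\le C_0^N\sup_{[S/2,S]}|p|$ for an absolute constant $C_0$.
- *The two-constants theorem* (Ransford, 1995, Section 4.3). There is an absolute $\omega\in(0,1)$ with the following property. If $\Phi$ is entire, $|\Phi|\le M_1$ on $\{|z|\le S\}$, and $|\Phi|\le M_0\le M_1$ on $[5S/8,7S/8]$, then $|\Phi(0)|\le M_0^\omega M_1^{1-\omega}$.

Fix $\delta>0$ with $4\delta<c_1\omega$, $\delta\log C_0<1$ and $4\pi\delta\le1$. Let $N=\lfloor\delta^2S^2\rfloor$ and $O=\{|x|>\delta S\}$. Let $\mathcal E$ be the event that
$$P(O\setminus\{x_1,\dots,x_N\})\le e^{-c_1S^2}\quad\text{for some }x_1,\dots,x_N\in O .$$
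Since $\alpha(O)\le Ce^{-cS^2}$, applying (8) to $P(\cdot\mid O)$ gives
$$\mathrm{DP}_\alpha(\mathcal E^c)\le(\beta\alpha(O)c_1S^2)^N\le e^{-c_2S^4}.$$
It remains to derive a contradiction from $\mathcal E$ and the bound $|\varphi_P|\le e^{-c_1S^2}$ on $[S/2,S]$.

Suppose first that $P(O^c)\le e^{-\delta S^2}$. Then $\varphi_P$ is uniformly within $2e^{-\delta S^2}$ of an exponential sum with at most $N$ terms. Turán's lemma gives $1/2\le3C_0^Ne^{-\delta S^2}$, which fails for large $S$.

Suppose instead that $P(O^c)>e^{-\delta S^2}$. Define
$$
\chi(x)=\prod_{j:|x_j|>2\delta S}\cos^2\Big(\frac{\pi x}{2x_j}\Big),\qquad \Phi(z)=\int_{|x|\le2\delta S}e^{\mathbf izx}\chi(x)\,dP(x).
$$
The function $\chi$ is a convex combination of exponentials $e^{\mathbf iwx}$ with $|w|\le\pi N/(2\delta S)\le S/8$. It vanishes at each $x_j$ outside $[-2\delta S,2\delta S]$. Hence $|\Phi|\le2e^{-c_1S^2}$ on $[5S/8,7S/8]$.

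Also, $|\Phi|\le e^{2\delta S^2}$ on $\{|z|\le S\}$. Since $\chi\ge2^{-N}$ on $O^c$, we have $\Phi(0)\ge e^{-2\delta S^2}$. The two-constants theorem gives $e^{-2\delta S^2}\le2e^{(2\delta-c_1\omega)S^2}$, which again fails for large $S$. ∎

To approximate $F_X$ in the criterion, we must keep the approximating characteristic function away from zero. A small atom with a randomly chosen size and location does this.

**Lemma 5.** *For all small $\eta>0$ there are $\tau\in[\eta,2\eta]$ and $x_0\in[0,1]$ such that $h_0(u)=\tau+e^{-\mathbf iux_0}g(u)$ satisfies $\inf|h_0|\ge\eta^2$. They can be chosen so that the law $F_0$ with characteristic function $h_0/(1+\tau)$ also satisfies $\rho(F_0)\le C\eta^{1/3}$.*

*Proof.* (i) Let $I_j=[j,j+1]$. We first show that
$$
\int_{I_j}|g'|\,1\{|g|\le y\}\,du\le Cy^{0.99}\qquad(0<y\le1). \tag{9}
$$
We use local polynomial approximation, as in Yomdin (1983). Split $I_j$ into intervals of length $l\asymp y^{1/100}$. On each, $\operatorname{Re}g$ is within $Cy$ of a Taylor polynomial $p$ of degree 99, and its derivative is within $Cy/l$ of $p'$. Since $p$ has at most 99 monotone pieces, $\int|p'|1\{|p|\le Cy\}$ is $O(y)$. The same holds for $\operatorname{Im}g$. Summing over the intervals proves (9).

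(ii) Draw $\tau$ and $x_0$ independently and uniformly. Put $h(u)=g(u)+\tau e^{\mathbf iux_0}$, so that $|h|=|h_0|$. Let $Z=\max\{1,\eta/|h|\}^{0.95}$.

We have $Z=1$ unless $|g(u)|\le3\eta$, and such $u$ are bounded away from zero. For these $u$, the planar density of $\tau e^{\mathbf iux_0}$ is at most $C\eta^{-2}$. Hence $\mathbb E|h(u)|^{-p}\le C\eta^{-p}$ for each fixed $p\in(0,2)$. It follows that
$$\mathbb EZ\le C,\qquad \mathbb E|Z'|\le C\eta^{-1}(|g'|+\eta)\,1\{|g|\le3\eta\}.$$
The inequality $\sup_{I_j}Z\le\int_{I_j}(Z+|Z'|)$ holds for every truncation of $Z$, and so for $Z$. By (9), $\mathbb E\sup_{I_j}Z\le C\eta^{-0.01}$. Summing over $j$ with weights $(1+|j|)^{-1.045}$ shows that some pair $(\tau,x_0)$ satisfies
$$
\eta/|h_0(u)|\le C\eta^{-0.02}(1+|u|)^{1.1}\quad\text{for all }u. \tag{10}
$$
For $|u|\ge C\eta^{-1/2}$, we have $|g|\le\eta/2$ and so $|h_0|\ge\eta/2$. For the remaining $u$, (10) gives $|h_0|\ge c\eta^{1.57}\ge\eta^2$.

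(iii) Put $\tilde g=e^{-\mathbf iux_0}g$ and $w=1-\tau/h_0$. A direct calculation gives
$$|gg''-g'^2-g^2\psi_{F_0}|=|\tau w\tilde g''-(1-w^2)\tilde g'^2|.$$
By (10), $|w|\le C\eta^{-0.02}(1+|u|)^{1.1}$. The first term therefore has squared $L^2$ norm at most $C\eta^{1.96}$. On $\{|g|>\sqrt\eta\}$ we have $|1-w^2|\le C\sqrt\eta$, so the second term contributes at most $C\eta$ there. On the complement, it contributes at most
$$
C\eta^{-0.08}\sum_j(1+|j|)^{4.4-6}\int_{I_j}(|g'|+|g|)\,1\{|g|\le\sqrt\eta\}\,du\le C\eta^{0.415},
$$
by (9). ∎

**Lemma 6.** *For all small $\eta>0$ there are laws $F^{(1)}$ and $F^{(2)}$ with zero-free characteristic functions, each satisfying $\rho\le C\eta^{1/3}$ and $\sup|\psi|\le C\eta^{-4}$, such that*
$$
-\log\nu(\mathcal N_n(F^{(1)}))\le C\eta^{-11}\log(nT),
$$
$$
-\log\nu(\mathcal N_n(F^{(2)}))\le C(T^4+\eta^{-8}+\log^2n),\qquad \int_{\mathbb R}|\psi_{F^{(2)}}+v|^2\le C\eta^{-8}.
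$$

*Proof.* Take $\tau,x_0,h_0,F_0,\tilde g$ from Lemma 5 and its proof, and let $\tilde f(x)=f(x+x_0)$. Note that $\sup|\psi_{F_0}|\le C\eta^{-4}$.

(i) Let $d=\eta^5$. Let $P_1$ be the normalization of
$$\tau\delta_0+d\sum_{|jd|\le\eta^{-2}}\tilde f(jd)\,\delta_{jd},$$
and set $F^{(1)}=P_1\star N(0,\eta)$. By Poisson summation, the transform of the untruncated sum is $\sum_l\tilde g(u+2\pi l/d)$. For $|u|\le\pi/d$, the terms with $l\ne0$ total $O(d^2)$. The truncation error is $O(\eta^{10})$, because $f(x)\le C(1+|x|)^{-8}$. Both estimates also hold for two derivatives.

By (7), $|\psi_{P_1}-\psi_{F_0}|\le C\eta^4$ on $[-\pi/d,\pi/d]$. Periodicity then gives $|\varphi_{P_1}|\ge c\eta^2$ and $|\psi_{P_1}|\le C\eta^{-4}$ everywhere. Therefore
$$\rho(F^{(1)})\le C(\rho(F_0)+\eta^2+d^7\eta^{-8})\le C\eta^{1/3}.$$
By (7), $F\in\mathcal N_n(F^{(1)})$ whenever $|\sigma^2-\eta|\le\delta_n/2$ and $[\varphi_P-\varphi_{P_1}]_{\bar T}\le c\eta^6\delta_n$. Assumption 2 and Lemma 3(b), with $N\le C\eta^{-7}$ and $R=\eta^{-2}$, give the first prior bound.

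(ii) We next construct a law $\Lambda$ that resembles $\delta_0$ at low frequencies and has Gaussian decay at high frequencies. Put $v_1=v-\eta$ and
$$
\Phi(u)=\sqrt{\frac{v_1}{2\pi}}\int(1-\eta|w|)_+\,e^{-v_1(u-w)^2/2}\,dw .
$$
This is the Fourier transform of the nonnegative function
$$\frac{\eta(1-\cos(x/\eta))}{\pi x^2}\,e^{-x^2/(2v_1)} .$$
Let $\Lambda$ have characteristic function $\Phi/\Phi(0)$. We have $|\Phi'|\le\eta$ everywhere, and $\Phi\ge1/3$ for $|u|\le1/(2\eta)$. In particular, $\Lambda$ has Gaussian tails uniformly in $\eta$.

Let $\mu(u)$ be the mean of $w$ under the normalized integrand of $\Phi(u)$. It is increasing, $|\mu|\le1/\eta$, and $(\log\Phi)'=v_1(\mu(u)-u)$. Also, $\Phi$ is log-concave, being a convolution of log-concave functions. Consequently
$$
-v_1\le\psi_\Lambda\le0,\qquad \int(\psi_\Lambda+v_1)\le\frac{2v}\eta,\qquad \int_{|u|\le1/(2\eta)}|\psi_\Lambda|\le6\eta .
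$$
These bounds give $\varphi_\Lambda(u)\ge e^{-vu^2/2}$, $\|\psi_\Lambda+v_1\|_{L^2}^2\le C/\eta$ and $\|g^2\psi_\Lambda\|_{L^2}^2\le C\eta$.

(iii) Let $P_0$ be $F_0$ conditioned on $[-\eta^{-2},\eta^{-2}]$. The truncation estimate and (7) give $|\varphi_{P_0}|\ge c\eta^2$ and $|\psi_{P_0}-\psi_{F_0}|\le C\eta^4$ everywhere. The only atom of $P_0$ is at zero. Plancherel's theorem thus bounds the $L^2$ norms of $\varphi_{P_0}'$ and $\varphi_{P_0}''$ by $C$, so $\|\psi_{P_0}\|_{L^2}\le C\eta^{-4}$.

Set $P_2=P_0\star\Lambda$ and $F^{(2)}=P_2\star N(0,\eta)$. Then $\psi_{F^{(2)}}=\psi_{P_0}+\psi_\Lambda-\eta$. The claimed bounds on $\rho$, on $\sup|\psi|$ and on $\int|\psi+v|^2$ follow from step (ii).

For the prior bound, let $S=\bar T+\eta^{-2}+\sqrt{\log n}$. We have $\delta_n\ge e^{-CS^2}$, and $|\varphi_{P_2}|\ge e^{-CS^2}$ on $[-\bar T,\bar T]$. By (7), it suffices that $|\sigma^2-\eta|\le\delta_n/2$ and $[\varphi_P-\varphi_{P_2}]_{\bar T}\le3\epsilon$, where $\epsilon=e^{-C_1S^2}$ and $C_1$ is large.

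For large $C_2$, conditioning $P_2$ on $[-C_2S,C_2S]$ changes its characteristic function by at most $\epsilon$ in this norm. Lemma 3(a) reduces the result to $CS^2$ atoms, with a further error $\epsilon$. Lemma 3(b) and Assumption 2 then give prior mass at least $e^{-CS^4}$. ∎

**Lemma 7.** *Suppose $|g(u)|\ge c(1+|u|)^{-\gamma}$. Let $Z\to\infty$ and $\epsilon=o(Z^{-\gamma-1})$. For large $Z$, every $F=P\star N(0,\sigma^2)$ with $\mathbf W_1(\bar F,F_X)\le\epsilon$ satisfies*
$$\inf_{|u|\le Z}|\varphi_P(u)|\ge cZ^{-\gamma},\qquad \mathbf W_1(\bar P,F_X)\le s_*:=C\sqrt{\log Z}/Z .$$
*Moreover, every set of $N=\lfloor cZ/\sqrt{\log Z}\rfloor$ points has $P$-mass below $1/4$.*

*Proof.* For $|u|\le Z$,
$$e^{-\sigma^2u^2/2}|\varphi_P(u)|\ge|g(u)|-\epsilon|u|\ge cZ^{-\gamma}.$$
This proves the first claim. It also gives $\sigma\le C\sqrt{\log Z}/Z$, and hence the second.

Suppose a set $E$ of $N$ points has $\bar P(E)\ge1/4$. Integrate the 1-Lipschitz function $(8s_*-\operatorname{dist}(x,E))_+$ against $\bar P-F_X$. This gives $2s_*-64N\|f\|_\infty s_*^2\le s_*$, which is impossible if the constant in $N$ is small. ∎

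### Proof of Proposition 1

(i) Let $h_{ij}=\hat v-q(Y_i-Y_j)/2$ and
$$\hat N=\hat M+\hat v\hat\varphi^2=n^{-2}\sum_{i,j}h_{ij}e^{\mathbf it^\top(Y_i+Y_j)} .$$
We claim that
$$
n\|\Pi(\hat N1_{\mathcal R^c})\|^2=O_{\mathbb P}(T/\sqrt n). \tag{11}
$$
Let $E=S_u\setminus\mathcal R$ have measure $V$. The left side of (11) equals $\int\theta(u)\,du$, where
$$\theta(u)=\frac1{\hat w(u)}\Big|n\int_E\hat N\,\overline{\hat\varphi^2}\Big|^2$$
and $\theta(u)=0$ if $V=0$. The definition of $\hat v$ gives the exact cancellation
$$\sum_{\rm matched}h_{i_1i_2}=(2n^2-n)\hat v-\sum_{i\ne j}q(Y_i-Y_j)=0 .$$
Work on the event $\Omega_n=\{|\hat v|\le C,\ n^{-2}\sum h_{ij}^2\le C\}$, whose probability tends to one. Separating matched from unmatched quadruples yields
$$
\hat w(u)\ge\frac Vn-Z_u,\qquad \Big|n\int_E\hat N\,\overline{\hat\varphi^2}\Big|\le Z_u,\qquad n\int_E|\hat N|^2\le\frac{CV}n+Z_u .
$$
Here $Z_u$ is a constant times a finite sum of variables $|R|$ from Lemma 1. Thus $\mathbb EZ_u^2\le C(n^{-1}+Vn^{-2})$.

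If $Z_u\le V/(2n)$, the first two inequalities give $\theta\le2nZ_u^2/V$. Otherwise, Cauchy–Schwarz and the third give $\theta\le n\int_E|\hat N|^2\le CZ_u$. In both cases,
$$\theta\le C\min\{Z_u,\ nZ_u^2/V\}.$$
Using the first term when $V\le n$ and the second when $V>n$, we obtain $\mathbb E[\theta(u)1_{\Omega_n}]\le Cn^{-1/2}$. Integrating over $|u|\le\bar T$ proves (11).

(ii) We have $\mathcal G_n(N(0,\hat v))=\hat N$. Since $n^{-2}\le b^4$ on $\mathcal R$, (6) gives $n\|\hat N1_{\mathcal R}\|^2=O_{\mathbb P}(n)$. Together with (11), this proves (a).

By (3) and (5), the population restriction at $F_n$ has squared norm at most $C\rho(F_n)$. Hence (6) gives
$$
n\,\mathbb E\|\mathcal G_n(F_n)1_{\mathcal R}\|^2\le C(n\rho(F_n)+1+B_n^2). \tag{12}
$$
Off $\mathcal R$, write
$$\mathcal G_n(F_n)=\hat N-\hat\varphi^2(\psi_{F_n}+v)-\hat\varphi^2(\hat v-v).$$
Apply (11) to the first term. For the other two, use $\mathbb E|\hat\varphi|^4\le Cn^{-2}$ and the fact that $\Pi$ is a contraction. This proves (b).

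(iii) Choose $l$ with $|a_l|=\|a\|_\infty$, and let $t_u$ be $u/a_l$ times the $l$th coordinate vector. Let $\kappa$ be a smooth probability density supported in $\{s\in H_0:\|s\|\le1/2\}$, with Fourier transform $\hat\kappa$. For such $s$ and $|u|\le c_aT$, we have $t_u+Ts\in S_u$. Writing $\perp$ for projection onto $H_0$,
$$
\int\kappa(s)|\hat\varphi(t_u+Ts)|^2ds\ge\frac1n-\frac1{n^2}\sum_{i\ne j}\big|\hat\kappa\big(T(Y_i-Y_j)^\perp\big)\big| .
$$
The last term does not depend on $u$. By (5), $Y^\perp$ has a bounded density, so this term has expectation at most $CT^{1-L}=o(1/n)$. With probability tending to one, the left side is therefore at least $1/(2n)$ for all $|u|\le c_aT$. Jensen's inequality gives $\int\kappa(s)|\hat\varphi(t_u+Ts)|^4ds\ge1/(4n^2)$. Since $\kappa$ is bounded, (c) follows by rescaling. ∎

### Proof of Proposition 2

We have $\int\hat w\le n(2T)^L=\delta_n^{-2}$. By (4), $J_n\le2J_n(F_n^\circ)+2$ on $\mathcal N_n(F_n^\circ)$. Therefore $\int e^{-J_n/2}d\nu\ge e^{-o_{\mathbb P}(r_n)}$. This proves the claims for the first and third sets. By (4), with probability tending to one, the second set is contained in $\{J_n>r_n/4\}$. The same lower bound then applies. ∎

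### Proof of Theorem 1

Write $\lambda=\lambda_n\le n$ and $U=U_n$. Take $\eta=\lambda^{-1/30}$ and $r_n=n\lambda^{-1/100}\ge n^{0.99}$.

(i) We verify the hypothesis of Proposition 2, using Proposition 1(b) and Lemma 6. For either law in Lemma 6,
$$n\rho\le Cn\lambda^{-1/90},\qquad B_n^2\le Cn^{4/15},\qquad T/\sqrt n\le\sqrt n .$$

If $L\le8$, take $F^\circ=F^{(1)}$. The integral term in Proposition 1(b) is at most $C\eta^{-8}T^L/n=Cn\lambda^{4/15-L}$. Also $T^L/n^2\le1$, and the prior term is at most $Cn^{11/30}\log n$.

If $L\ge9$, take $F^\circ=F^{(2)}$. The integral term is at most $Cn\lambda^{4/15-(L-1)}$. Also $T^L/n^2\le T\le n^{1/4}/\lambda$, so the prior term is at most $C(n\lambda^{-4}+n^{4/15})$.

Every one of these terms is $o(r_n)$. Hence the posterior concentrates on $\{\|\psi_F-\psi_{F^\circ}\|_{\hat w}^2\le r_n\}$.

(ii) With probability tending to one, $\sup_{\mathbb B(T)}|\hat\varphi-\varphi_Y|\le n^{-1/4}/2$. On this event,
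$$|\hat\varphi|\ge|\varphi_Y|/2\ge n^{-1/4}\quad\text{on }\mathbb B(T)\cap\{|\varphi_Y|\ge2n^{-1/4}\}.$$
By (5), the remaining frequencies contribute at most $Cn^{-3/4}$ to $\int_{S_u}|\varphi_Y|^4$. This is negligible compared with $\varpi(U)\ge n^{-1/1000}$. Thus $\hat w\ge cn\varpi(U)$ on $I=[-c_aU,c_aU]$. By (5), we also have $|g|^4\ge c\varpi(U)$ on $I$.

Every $F$ in the set from step (i) therefore satisfies
$$
\|\psi_F-\psi_{F_X}\|_{L^2(I)}\le C\Big(\frac{r_n/n+\rho(F^\circ)}{\varpi(U)}\Big)^{1/2}\le\frac{C\lambda^{-1/200}}{\varpi(U)^{1/2}}=o(U^{-3}).
$$
The last step uses $U^3\varpi(U)^{-1/2}\le C(U/\varpi(U))^3\le C\lambda^{3/1000}$. Lemma 2 gives $\mathbf W_1(\bar F,F_X)\le C/U$.

If $\varphi_Y$ has no zeros, then $\varpi>0$, and a sufficiently slowly diverging $U_n$ is admissible. Under the Gaussian lower bound, take $U_n=\min\{T_n,c\sqrt{\log\lambda_n}\}$ with $c$ small. ∎

### Proof of Theorem 2

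Take $F^\circ=N(0,\hat v)$. Apply Assumption 2, (7) and Lemma 3(b) with $P^*=\delta_0$. Whenever $\hat v\in[v/2,2v]$, they give $-\log\nu(\mathcal N_n(F^\circ))\le C\log(nT)$.

By Proposition 1(a), Proposition 2 thus applies to any $r_n$ with $n+T/\sqrt n=o(r_n)$. In both (a) and (b), $T^{L-1}/n\to\infty$. Put $S=c_aT$. By Proposition 1(c), the posterior concentrates on
$$
\int_{-S}^S|\psi_F+\hat v|^2du\le\frac{Cnr_n}{T^{L-1}} . \tag{13}
$$

(a) The hypothesis allows us to choose $r_n=o(\min\{T^L/n,T^4\})$. The right side of (13) is then $o(S)$. The function $\log|\varphi_F|$ has second derivative $\operatorname{Re}\psi_F$, and it vanishes with its first derivative at zero. Integrating twice gives
$$
\log|\varphi_P(u)|=\tfrac12(\sigma^2-v)u^2+o_{\mathbb P}(S^2),
$$
uniformly over $|u|\le S$ and over $F$ satisfying (13).

If $\sigma^2>v+\delta$, this contradicts $|\varphi_P(S)|\le1$. If $\sigma^2<v-\delta$, it gives $|\varphi_P|\le e^{-\delta S^2/9}$ on $[S/2,S]$. By Lemma 4, that event has prior mass at most $e^{-cT^4}\le e^{-r_n}$. Proposition 2 excludes it.

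(b) Since $L\ge3$, we have $T^{L-2}/n\to\infty$. We may therefore choose $r_n=o(T^{L-1}/n)$, and the right side of (13) tends to zero. For each fixed $U\ge1$, Lemma 2 shows that the posterior concentrates on $\{\mathbf W_1(\bar F,N(0,v))\le C/U\}$.

(c) Let $\mathcal C$ be the set of all laws of the form $P\star N(0,v)$. It is convex, and it is weakly closed by Lévy's continuity theorem. Its members with variance $v$ are normal, so $F_X\notin\mathcal C$. Let $2\delta_0>0$ be the bounded Lipschitz distance from $F_X$ to $\mathcal C$.

Use part (a) if $L\le8$ and part (b) if $L\ge9$. In either case, the bounded Lipschitz distance from $\bar F$ to $\mathcal C$ tends to zero under the posterior. This distance is a bounded convex function of $\bar F$, so it also tends to zero for the posterior mean. Both claims follow because $\mathbf W_1$ dominates the bounded Lipschitz distance. ∎

### Proof of Remark 2

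Let $\mathcal G_{n,j}$, $\Pi_j$ and $\hat w_j$ be the objects defined for factor $j$. Up to a term free of $(F_j)$, the joint criterion is $n\|\mathbf Q(\mathcal G_{n,j}(F_j))_j\|^2$. Define $J_n$ by projecting onto functions of the form $\mathbf Q(\hat\varphi^2h_j(A_j^\top t))_j$.

Since $\mathbf Q^\top\mathbf Q$ is positive definite, the squared distance that appears in (4) is comparable to $\sum_j\|\psi_{F_j}-\psi_{\tilde F_j}\|_{\hat w_j}^2$. Taking inner products with unit vectors in the subspace also gives
$$J_n\le C\sum_{j,l}n\|\Pi_l\,\mathcal G_{n,j}(F_j)\|^2 .$$
The cancellation of matched quadruples does not depend on the direction of the slices. Hence (11), and with it parts (a) and (b) of Proposition 1, hold for every term of this sum. The proofs of Theorems 1 and 2 now apply with the vector of reference laws, whose prior masses multiply. ∎

### Proof of Theorem 3

(a) Put $T_1=T_n^*\log n$. The lower bound on $|g|$ implies that $F_X$ is not normal, so Theorem 2(c) covers subsequences with $T\ge T_1$. Assume from now on that $T\le T_1$.

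Let $Z=T_1(\log n)^2$. The stated radius $\epsilon_n$ is $o(Z^{-\gamma-1})$. Lemma 7 thus applies with $N\asymp T_1(\log n)^{3/2}$.

(i) By Jensen's inequality, $\mathbb E\exp(c\int x^2dP)\le\int e^{cx^2}d\alpha<\infty$ for small $c$. Apply Proposition 2 with $F^\circ=N(0,\hat v)$ and $r_n=n^2$. The posterior concentrates on
$$\Big\{J_n\le n^2,\ \int x^2dP\le n^3\Big\}.$$
For an integer $z$, let $\mathcal A_z$ be the part of this set on which $\mathbf W_1(\bar F,F_X)\le\epsilon_n$ and the mean of $F$ lies in $[z,z+1)$. It is empty for $|z|>n^2$. We must show that $\sum_z\nu(\mathcal A_z\mid\mathcal D_n)\to0$.

By Lemma 7 and Markov's inequality, there is a fixed $R_0$ such that $I_z=[z-R_0,z+R_0]$ has $P(I_z)\ge1/2$ on $\mathcal A_z$. Condition on $\sigma$, $P(I_z)$ and $P(\cdot\mid I_z^c)$. The remaining variable $P_{\rm in}=P(\cdot\mid I_z)$ is a Dirichlet process whose concentration satisfies
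$$e^{-C(1+z^2)}\le\beta\alpha(I_z)\le Ce^{-cz^2}.$$
Its base has density at least $e^{-C(1+z^2)}$ on $I_z$.

(ii) On $\mathcal A_z$, any $N$ points have $P_{\rm in}$-mass below $1/2$. By (8), the conditional prior mass of $\mathcal A_z$ is at most
$$p_z=(Ce^{-cz^2})^N/N! .$$

(iii) If the section of $\mathcal A_z$ is nonempty, choose an element $F$ of it at which $J_n$ is within one of its infimum over the section. Replace its $P_{\rm in}$ by any law on $I_z$ whose characteristic function is within $n^{-C_2}$ of the original in $[\cdot]_{\bar T}$, after both are translated by $-z$. Call the resulting mixture $\tilde F$.

By Lemma 7, $|\varphi_P|\ge n^{-C}$ on $[-\bar T,\bar T]$. Its first two derivatives are bounded by $n^3$. For large $C_2$, (7) gives $|\psi_{\tilde F}-\psi_F|\le n^{-2}\delta_n$ on that interval. By (4), $J_n(\tilde F)\le J_n(F)+1$.

Apply Lemma 3 on $[-R_0,R_0]$, where $CT_1$ atoms suffice. The set of these $\tilde F$ has conditional prior mass at least
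$$\tilde p_z=\exp\{-CT_1(z^2+\log n)\}.$$
The conditional posterior mass of $\mathcal A_z$ is therefore at most $Cp_z/\tilde p_z$, uniformly in the conditioning variables. Since $N/(T_1\log n)\to\infty$, we have $\sum_zp_z/\tilde p_z\to0$.

(b) Put $U=n^{1/(8m)}$ and $s=1/U$.

(i) Let $\kappa$ be a real, even Schwartz function whose Fourier transform equals $e^{w^2/2}$ for $|w|\le1$. The function $p(x)=\int f(x-sy)\kappa(y)\,dy$ has transform $g(u)e^{s^2u^2/2}$ for $|u|\le U$.

Split the integral at $|y|=s^{-1/2}$. Since $\log f$ is Lipschitz, for every fixed $j$ and uniformly in $x$,
$$p(x)=f(x)(1+O(s^{1/2}))+O(s^j).$$
Also $f(x)\ge f(0)e^{-C|x|}$. Hence, for any fixed $C_1$ and large $n$, we have $p>0$ on $[-R,R]$ with $R=C_1\log n$. For large $C_1$, the tails of $f$ and $\kappa$ give $\int_{|x|>R}(1+x^2)|p|\le1/n$. Let $P^\circ$ be the normalized restriction of $p$ to $[-R,R]$.

Define
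$$\mathcal N=\{|\sigma^2-s^2|\le n^{-2},\ [\varphi_P-\varphi_{P^\circ}]_U\le1/n\}.$$
Assumption 2 and Lemma 3 give $-\log\nu(\mathcal N)\le C(U^2+U\log^3n)\le CU^2$. Every $F\in\mathcal N$ satisfies
$$[\varphi_F-g]_U\le C/n,\qquad |\varphi_F^{(r)}(u)|\le Ce^{-s^2u^2/8}\quad(r\le2,\ u\in\mathbb R).$$

(ii) Evaluate $\hat\varphi$, $\hat M$ and $b$ at $ua/\|a\|^2$, where $b\le C(1+|u|)^{-2m}$. Let $\Xi=|\hat\varphi|^4+|\hat M|^2$. For every $T$,
$$
\sup_{\mathcal N}\mathcal Q_n^{\rm line}\le2n\int_{-U}^U|g^2\hat M-(gg''-g'^2)\hat\varphi^2|^2+\frac Cn\int_{-U}^U\Xi+Cn\int_{|u|>U}e^{-s^2u^2/2}\,\Xi .
$$
By (3), the first integrand vanishes at the population values. By (6), the right side has expectation at most $C(1+nU^{1-8m}+U/n)\le CU$. With probability tending to one, the normalizing constant of the line posterior is therefore at least $e^{-CU^2}$.

(iii) Apply Lemma 7 with $Z=U^2\log n$, so that $N\asymp U^2\sqrt{\log n}$. The stated radius is $o(Z^{-\gamma-1})$. By (8), the Wasserstein ball has prior mass at most $\beta^N/N!$. Its posterior mass is then at most $e^{CU^2}\beta^N/N!$, which tends to zero. ∎

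### Proof of Theorem 4

Define $\Pi$, $\hat w$ and $J_n$ using the trimmed domain. Inequality (4) and Proposition 2 are unchanged. With probability tending to one, $\sup_{\mathbb B(T)}|\hat\varphi-\varphi_Y|\le n^{-1/4}/2$. On this event, (5) shows that the trimmed domain is contained in $\mathcal R$.

Take $F^\circ=F^{(1)}$, $\eta=n^{-1/30}$ and $r_n=n^{0.99}$. By (12), $J_n(F^\circ)=O_{\mathbb P}(n^{89/90})$. By Lemma 6, the prior term is $O(n^{11/30}\log n)$. Proposition 2 therefore applies.

The lower bound on $\hat w$ in step (ii) of the proof of Theorem 1 uses only frequencies with $|\hat\varphi|\ge n^{-1/4}$. That step thus holds as written, with $\lambda=n$. ∎

### Proof of Corollary 1

Part (a) is Theorem 3 with $\gamma=2$ and $m=L+1$, together with $T_n^*\le n^{2/(L-1)}$.

For part (b), consider the points of $H_u$ within distance $1/2$ of $(u,0,\dots,0)$. At these points, $|\varphi_Y|\ge c(1+|u|)^{-4}$. Hence $\varpi(U)\ge cU^{-16}$, where only the constant depends on $L$. Take $U_n=n^{c_0}$ with $0<17c_0<1/2000$. Theorem 4 gives the first claim. Theorem 1 with $L=2$ and $\lambda_n=\sqrt n$ gives the second. ∎
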